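# Complete Bidirectional Typing for Cumulative Inductive Constructions with η

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lennon-Bertrand proved that bidirectional typing is complete for PCUIC, the calculus of cumulative inductive constructions behind Coq. That calculus lacks Coq's η-laws, and the proof rests on confluence, which these laws destroy. We prove correctness and completeness when conversion is the untyped equational theory that also contains η for functions and for records with at least one field. Our calculus has cumulative universes, cumulative inductive families, pattern-matching, fixpoints and primitive records. It omits definitions, mutual fixpoints and coinductive types. Inductive declarations must be well-formed and respect their variances, but neither normalisation nor positivity is assumed. Principal types and strengthening follow. Confluence is replaced by an inversion theorem for raw terms, obtained from a relational model whose points record conversion classes. If the instances of an inductive type differ only in their universes, we also show that a term-directed conversion check never answers wrongly on well-formed types.

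## 1 Introduction

The kernel of a proof assistant is specified by a judgement $\Gamma\vdash t:T$ in which types may be converted at any point. It is implemented by two procedures, inference $\Gamma\vdash t\triangleright T$ and checking $\Gamma\vdash t\triangleleft T$, which compute only at fixed places. Lennon-Bertrand [15] showed that nothing is lost in this passage for the Predicative Calculus of Cumulative Inductive Constructions (PCUIC): if $\Gamma\vdash t:T$, then $t$ infers a subtype of $T$. This theorem underlies the verified type checker of MetaCoq, now MetaRocq [20].

Coq, however, also identifies a function $f$ with $\lambda x.f\,x$, and a primitive record with the tuple of its projections. These η-laws are absent from PCUIC, and [15] leaves them as future work. The difficulty lies in *constrained inference*, which reduces an inferred type until a sort, a product or an inductive type appears. Completeness requires that a type convertible to a product reduces to a product with convertible components. In [15] this follows from confluence, and with η reduction is no longer confluent [14, 16].

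Two ways around the difficulty are known. One is to prove normalisation first [1, 18]. This is out of reach for the study of Coq inside Coq, and normalisation fails once the guard or universe checks are switched off. The other is the recent domain-theoretic method of Carneiro et al. [6], complemented by Felicissimo, Lennon-Bertrand and Leray [10]. It needs no normalisation, but it has been developed for typed conversion, a fixed list of inductive types, and no cumulativity. The authors of [6] point out that it is unclear even what an untyped presentation with η should be.

We show that the most direct untyped presentation supports complete bidirectional typing. We add both η-laws to conversion as equations between raw terms, so that a conversion may pass through ill-typed and diverging terms. For every well-formed signature of cumulative inductive types that respects its variances, the bidirectional system is then correct and complete (Theorems 11 and 12). Constrained inference needs only ordinary weak-head reduction, with no η-step. No normalisation is assumed, so the result also applies to $\mathrm{Type}:\mathrm{Type}$, to non-positive inductive types and to non-terminating fixpoints.

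We treat the constructs whose rules are displayed in [15], together with primitive records having at least one field. The formalisation accompanying [15] also has local and global definitions, mutual fixpoints and coinductive types, which we do not cover. Our proofs are not mechanised.

**Outline.** Section 2 explains the main idea on a small calculus. Section 3 presents the undirected and bidirectional systems. Section 4 proves the inversion theorem that replaces confluence, and Section 5 derives correctness and completeness. Section 6 turns to the conversion check, and Section 7 discusses related work.

## 2 Warming up with Functions and Pairs

Consider the raw terms of the Calculus of Constructions with universes, extended with pairs $\langle t,u\rangle$ and projections. Let $\equiv$ be the least congruence containing β and

$$\pi_i\langle t_1,t_2\rangle\equiv t_i,\qquad \lambda x{:}A.\,t\,x\equiv t\quad(x\notin \mathrm{FV}(t)),\qquad \langle\pi_1t,\pi_2t\rangle\equiv t .$$

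Read from left to right, these equations are not confluent. Nederpelt's term $\lambda x{:}\mathrm{Type}_0.(\lambda y{:}\mathrm{Type}_1.y)\,x$, which cumulativity makes well-typed, has two normal forms. Erasing annotations repairs this example [12], but the last equation breaks confluence even without annotations [14]. Products are injective nonetheless.

**Proposition 1.** *If $\Pi x{:}A.B\equiv\Pi x{:}A'.B'$, then $A\equiv A'$ and $B\equiv B'$.*

*Proof.* Give each variable $x$ of the conversion a fresh companion $x^*$, fix a sort $o$, and set

$$s^*=s,\qquad(\lambda x{:}A.t)^*=\lambda x{:}o.\lambda x^*{:}o.\,t^*,\qquad (t\,u)^*=t^*\,u\,u^*,$$
$$\langle t,u\rangle^*=\langle t^*,u^*\rangle,\qquad(\pi_it)^*=\pi_it^*,\qquad(\Pi x{:}A.B)^*=\langle A,\lambda x{:}A.B\rangle .$$

By induction, $(t[u/x])^*=t^*[u/x,u^*/x^*]$. Hence the two sides of each axiom have convertible translations. A translation is built from the immediate subterms and their translations, so $t\equiv u$ implies $t^*\equiv u^*$. We obtain $\langle A,\lambda x{:}A.B\rangle\equiv\langle A',\lambda x{:}A'.B'\rangle$. It remains to project, and to apply the second components to $x$. ∎

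Variables are doubled as in the parametricity translation [4]. The purpose is that each argument travels with an untouched copy of itself, so that a product can report its own components. Completeness needs more, namely that reduction *finds* the product. For this, Section 4 carries out the same idea in a model that counts reduction steps.

## 3 Adding η to PCUIC

### 3.1 Terms and conversion

**Sorts.** We fix a countable preordered set of sorts $(\mathcal S,\le)$, a map $s\mapsto s^+$, and a binary map $\sqcup$ monotone in both arguments. Coq's hierarchy with its impredicative Prop is an instance, and so is a single sort.

**Inductive symbols.** We fix a countable set of symbols $I,J,R$, each standing for an inductive type at one universe instance. It carries an equivalence $\approx$, whose classes are called *families*, and a preorder $\sqsubseteq$ contained in $\approx$, which expresses cumulativity between instances. We write $\sim$ for the equivalences induced by $\le$ and by $\sqsubseteq$.

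A family determines the numbers of parameters, indices, constructors and constructor arguments. It is either a *data* family or a *record* family. A record family $\rho$ has no index and one constructor, with $n_\rho\ge1$ arguments called fields.

**Terms.** Bars denote lists, and terms are taken up to renaming of bound variables.

$$\begin{aligned}t::={}&x\mid s\mid \Pi x{:}A.B\mid\lambda x{:}A.t\mid t\,u\mid I(\bar p,\bar a)\mid c^I_k(\bar p;\bar a)\mid\pi^\rho_k t\\ &\mid \mathrm{match}_J(\bar p;\ \bar yz.P;\ (\bar x.b_k)_k;\ t)\mid \mathrm{fix}_r\,f{:}T.\,t\end{aligned}$$

In a match, $J$ is a data symbol. In a fixpoint, $r\ge1$ is the position of the recursive argument, and $f$ is bound in $t$ only. Inductive types and constructors are fully applied. We call $c^I_k(\bar p;\bar a)$ a *constructor term* if $I$ is a data symbol, and a *tuple* otherwise. Sorts, products and terms $I(\bar p,\bar a)$ are *canonical types*, denoted $C$. The letter $\varphi$ stands for $\mathrm{fix}_r\,f{:}T.t$.

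**Reduction.** The computation rules are

$$\begin{array}{lll}
(\beta)&(\lambda x{:}A.t)\,u\mapsto t[u/x]\\
(\pi)&\pi_k^\rho\, c^R_1(\bar p;\bar a)\mapsto a_k&\text{if }R\in\rho\\
(\iota)&\mathrm{match}_J(\bar p;\bar yz.P;(\bar x.b_l)_l;c^I_k(\bar q;\bar a))\mapsto b_k[\bar a/\bar x]&\text{if }I\approx J\\
(\varphi)&\varphi\,a_1\cdots a_r\mapsto t[\varphi/f]\,a_1\cdots a_r&\text{if $a_r$ is a constructor term.}
\end{array}$$

*Frames* are given by

$$F::=\Box\,u\mid\pi^\rho_k\Box\mid\mathrm{match}_J(\bar p;\bar yz.P;(\bar x.b_k)_k;\Box)\mid\varphi\,a_1\cdots a_{r-1}\,\Box .$$

*Weak-head reduction* $\to$ is the closure of $\mapsto$ under frames. It is deterministic. Below, "reduces" and "irreducible" refer to it.

**Conversion** $\equiv$ is the least congruence on raw terms containing $\mapsto$, the η-laws

$$\lambda x{:}A.\,t\,x\equiv t\quad(x\notin\mathrm{FV}(t)),\qquad c^R_1(\bar p;\pi^\rho_1t,\dots,\pi^\rho_{n_\rho}t)\equiv t\quad(R\in\rho),$$

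and the following *universe equations*:

- $s\equiv s'$ if $s\sim s'$;
- $I(\bar a)\equiv J(\bar a)$ and $\mathrm{match}_I(\cdots)\equiv\mathrm{match}_J(\cdots)$, with the same arguments, if $I\sim J$;
- $c^I_k(\bar p;\bar a)\equiv c^J_k(\bar p;\bar a)$ if $I\approx J$.

The restriction $n_\rho\ge1$ is necessary, since the η-law of a record without fields would identify all raw terms.

**Cumulativity** $\preceq$ is the least transitive relation containing $\equiv$ such that $s\preceq s'$ if $s\le s'$, $I(\bar a)\preceq J(\bar a)$ if $I\sqsubseteq J$, and $\Pi x{:}A.B\preceq\Pi x{:}A.B'$ if $B\preceq B'$. Both $\equiv$ and $\preceq$ are stable under substitution.

### 3.2 The undirected system

A *signature* gives each symbol $I$ the following data:

- a closed telescope $\Psi_I$ of parameters, a telescope $\Upsilon_I$ of indices over $\Psi_I$, and a sort $s_I$;
- for each constructor $k$, a telescope $\Xi_{I,k}$ of arguments over $\Psi_I$, and a list $\bar u_{I,k}$ of indices over $\Psi_I,\Xi_{I,k}$;
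- a downward closed set $\mathrm{El}_I$ of allowed elimination sorts.

It also specifies a set of *guarded* fixpoints. Declarations in one family use the same variable names. Square brackets denote instantiation, as in $\Upsilon_I[\bar p]$. For a record symbol $R$, we write $\Phi_{R,k}[\bar p,t]$ for the $k$-th type of $\Xi_{R,1}$ instantiated with $\bar p,\pi_1t,\dots,\pi_{k-1}t$. For $M=\mathrm{match}_J(\bar p;\bar yz.P;(\bar x.b_k)_k;t)$ we abbreviate

$$\Delta_P=(\bar y{:}\Upsilon_J[\bar p],\ z{:}J(\bar p,\bar y)),\qquad\Delta_k=(\bar x{:}\Xi_{J,k}[\bar p]),\qquad P_k=P[\bar u_{J,k}[\bar p,\bar x],\,c^J_k(\bar p;\bar x)].$$

The typing rules are in Figure 1. A type is *well-formed* in $\Gamma$ if it has a sort there. The empty context is well-formed, and $\vdash\Gamma,x{:}A$ holds if $\vdash\Gamma$, $x$ is fresh and $A$ is well-formed in $\Gamma$. For $\Delta=(x_1{:}A_1,\dots,x_n{:}A_n)$, the notation $\Gamma\vdash\bar a:\Delta$ stands for $\vdash\Gamma$ together with all $\Gamma\vdash a_j:A_j[a_1,\dots,a_{j-1}]$.

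| Rule | Premises | Conclusion |
|---|---|---|
| Sort | $\vdash\Gamma$ | $\Gamma\vdash s:s^+$ |
| Var | $\vdash\Gamma$; $(x{:}A)\in\Gamma$ | $\Gamma\vdash x:A$ |
| Prod | $\Gamma\vdash A:s$; $\Gamma,x{:}A\vdash B:s'$ | $\Gamma\vdash\Pi x{:}A.B:s\sqcup s'$ |
| Abs | $\Gamma\vdash A:s$; $\Gamma,x{:}A\vdash t:B$ | $\Gamma\vdash\lambda x{:}A.t:\Pi x{:}A.B$ |
| App | $\Gamma\vdash t:\Pi x{:}A.B$; $\Gamma\vdash u:A$ | $\Gamma\vdash t\,u:B[u/x]$ |
| Ind | $\Gamma\vdash\bar p,\bar a:\Psi_I,\Upsilon_I$ | $\Gamma\vdash I(\bar p,\bar a):s_I$ |
| Cons | $\Gamma\vdash\bar p,\bar a:\Psi_I,\Xi_{I,k}$ | $\Gamma\vdash c^I_k(\bar p;\bar a):I(\bar p,\bar u_{I,k}[\bar p,\bar a])$ |
| Proj | $\Gamma\vdash t:R(\bar p)$; $R\in\rho$ | $\Gamma\vdash\pi^\rho_kt:\Phi_{R,k}[\bar p,t]$ |
| Match | $\Gamma\vdash t:J(\bar p,\bar a)$; $\Gamma\vdash\bar p:\Psi_J$; $\Gamma,\Delta_P\vdash P:s$; $s\in\mathrm{El}_J$; all $\Gamma,\Delta_k\vdash b_k:P_k$ | $\Gamma\vdash M:P[\bar a,t]$ |
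| Fix | $\Gamma\vdash T:s$; $\Gamma,f{:}T\vdash t:T$; $\varphi$ guarded | $\Gamma\vdash\varphi:T$ |
| Cumul | $\Gamma\vdash t:T$; $\Gamma\vdash U:s$; $T\preceq U$ | $\Gamma\vdash t:U$ |

*Figure 1. Undirected typing.*

Throughout the article we make three assumptions on the signature.

- **(S1) Well-formedness.** $\vdash\Psi_I,\Upsilon_I$ and $\Psi_I,\Xi_{I,k}\vdash\bar u_{I,k}:\Upsilon_I$.
- **(S2) Variance.** If $I\sqsubseteq J$, then $\Upsilon_I\preceq\Upsilon_J$, $\Xi_{I,k}\preceq\Xi_{J,k}$ and $\bar u_{I,k}\equiv\bar u_{J,k}$, entry by entry.
- **(S3) Guard.** Guarded fixpoints are closed under substitution. Their annotation $T$ has the form $\Pi x_1{:}A_1\cdots\Pi x_r{:}I(\bar e).B$, where $I$ is a data symbol.

Condition (S2) is that of Timany and Sozeau [22]. Condition (S3) does not ask recursive calls to decrease.

### 3.3 The bidirectional system

The rules of Figure 2 are those of [15], adapted to our syntax and restricted to weak-head reduction. The *kind* $h$ of a canonical type is $\mathrm{sort}$, $\Pi$, or the family of its symbol. Lists are checked against telescopes from left to right. The η-laws enter only through $\preceq$.

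| Rule | Premises | Conclusion |
|---|---|---|
| Sort | | $\Gamma\vdash s\triangleright s^+$ |
| Var | $(x{:}A)\in\Gamma$ | $\Gamma\vdash x\triangleright A$ |
| Prod | $\Gamma\vdash A\triangleright_{\rm sort}s$; $\Gamma,x{:}A\vdash B\triangleright_{\rm sort}s'$ | $\Gamma\vdash\Pi x{:}A.B\triangleright s\sqcup s'$ |
| Abs | $\Gamma\vdash A\triangleright_{\rm sort}s$; $\Gamma,x{:}A\vdash t\triangleright B$ | $\Gamma\vdash\lambda x{:}A.t\triangleright\Pi x{:}A.B$ |
| App | $\Gamma\vdash t\triangleright_\Pi\Pi x{:}A.B$; $\Gamma\vdash u\triangleleft A$ | $\Gamma\vdash t\,u\triangleright B[u/x]$ |
| Ind | $\Gamma\vdash\bar p,\bar a\triangleleft\Psi_I,\Upsilon_I$ | $\Gamma\vdash I(\bar p,\bar a)\triangleright s_I$ |
| Cons | $\Gamma\vdash\bar p,\bar a\triangleleft\Psi_I,\Xi_{I,k}$ | $\Gamma\vdash c^I_k(\bar p;\bar a)\triangleright I(\bar p,\bar u_{I,k}[\bar p,\bar a])$ |
| Proj | $\Gamma\vdash t\triangleright_\rho R(\bar p)$ | $\Gamma\vdash\pi^\rho_kt\triangleright\Phi_{R,k}[\bar p,t]$ |
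| Match | $\Gamma\vdash t\triangleright_hI(\bar q,\bar e)$, with $h$ the family of $J$; $\Gamma\vdash\bar p\triangleleft\Psi_J$; $I(\bar q,\bar e)\preceq J(\bar p,\bar e)$; $\Gamma,\Delta_P\vdash P\triangleright_{\rm sort}s$; $s\in\mathrm{El}_J$; all $\Gamma,\Delta_k\vdash b_k\triangleleft P_k$ | $\Gamma\vdash M\triangleright P[\bar e,t]$ |
| Fix | $\Gamma\vdash T\triangleright_{\rm sort}s$; $\Gamma,f{:}T\vdash t\triangleleft T$; $\varphi$ guarded | $\Gamma\vdash\varphi\triangleright T$ |
| Check | $\Gamma\vdash t\triangleright T$; $T\preceq U$ | $\Gamma\vdash t\triangleleft U$ |
| Inf | $\Gamma\vdash t\triangleright T$; $T\to^*C$; $C$ of kind $h$ | $\Gamma\vdash t\triangleright_hC$ |

*Figure 2. Bidirectional typing.*

## 4 Doing without Confluence

This section concerns raw terms only. It uses neither typing nor (S1)–(S3).

### 4.1 Keys

A term is *rigid* if it is a canonical type or a constructor term. *Neutral* terms are given by $n::=x\mid F[n]$. This decomposition is unique, because $\varphi\,a_1\cdots a_j$ is not neutral for $j<r$. Rigid terms and frames have a head and a list of components:

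| | Head | Components |
|---|---|---|
| $s$ | $s$ modulo $\sim$ | none |
| $\Pi x{:}A.B$ | $\Pi$ | $A,\ x.B$ |
| $I(\bar a)$ | $I$ modulo $\sim$ | $\bar a$ |
| $c^I_k(\bar p;\bar a)$ | $k$ and the family of $I$ | $\bar p,\bar a$ |
| $\Box\,u$ | app | $u$ |
| $\pi_k^\rho\Box$ | $\pi^\rho_k$ | none |
| $\mathrm{match}_J(\cdots;\Box)$ | match, and $J$ modulo $\sim$ | $\bar p,\ \bar yz.P,\ (\bar x.b_k)_k$ |
| $\varphi\,a_1\cdots a_{r-1}\Box$ | $\mathrm{fix}_r$ | $T,\ f.t,\ a_1,\dots,a_{r-1}$ |

Let $\lceil t\rceil$ be the conversion class of $t$, and let $V$ be the countable set of these classes. Components with binders are compared through their bodies, after giving the bound variables the same names.

The *key* of a rigid term or frame is its head together with the classes of its components. The key of a neutral term is a sequence: $\mathrm{key}(x)=x$ and $\mathrm{key}(F[n])=\mathrm{key}(n)\cdot\mathrm{key}(F)$. We use $\nu$ for keys of neutral terms. Terms with the same key are convertible, and our goal is the converse.

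### 4.2 A relational model

Define a countable set $D$ of finite trees by

$$d::=\star_i\ (i\in\mathbb N)\ \mid\ \tau\ \mid\ \mathrm{arr}(\alpha,m,d)\ \mid\ \mathrm{fld}(\rho,k,d).$$

Here $\alpha\in V$, $1\le k\le n_\rho$, and $m$ ranges over the set $\mathcal M(D)$ of finite multisets over $D$. A *token* $\tau$ is one of the following:

- the key of a canonical type;
- the key of a neutral term;
- a pair $(\mathrm{key}(c);\bar m)$, where $c=c^I_k(\bar p;\bar a)$ is a constructor term and $\bar m$ has one multiset for each entry of $\bar a$.

For $w$ rigid or neutral, $\mathrm{tok}(w)$ is the token with the key of $w$ and, if $w$ is a constructor term, with empty multisets.

Let $G\subseteq D$ be the least set containing the tokens and closed under all the operations $\mathrm{arr}(\alpha,m,-)$ and $\mathrm{fld}(\rho,k,-)$. Choose **bijections**

$$V\times\mathcal M(D)\times D\to D,\quad(\alpha,m,d)\mapsto(\alpha,m)\multimap d,$$
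$$\{1,\dots,n_\rho\}\times D\to D,\quad(k,d)\mapsto k\cdot_\rho d\qquad\text{(one for each }\rho),$$

that agree with $\mathrm{arr}$ and $\mathrm{fld}$ respectively whenever $d\in G$. Such bijections exist. In each case the prescribed part is injective, and the elements $\star_i$ ensure that the rest of the domain and the rest of the codomain are both countably infinite.

Injectivity will validate computation, and surjectivity will validate η. On $G$, where the operations are free, we will be able to read keys back.

The sets $N(\nu)\subseteq G$ are defined inductively by three clauses:

- $\nu\in N(\nu)$;
- $\mathrm{arr}(\lceil u\rceil,\emptyset,d)\in N(\nu)$ if $d\in N(\nu\cdot\mathrm{key}(\Box\,u))$;
- $\mathrm{fld}(\rho,k,d)\in N(\nu)$ if $d\in N(\nu\cdot\mathrm{key}(\pi^\rho_k\Box))$.

The only token in $N(\nu)$ is $\nu$.

Figure 3 defines a judgement $\Theta\Vdash_\sigma t:d$, where $\sigma$ is a simultaneous substitution and $\Theta$ is a finite multiset of pairs $x{:}d$. We write $x{:}m$ for the multiset of the $x{:}d$ with $d$ in $m$. For $m=[d_1,\dots,d_l]$, the premise $\Theta\Vdash t:m$ stands for $l$ premises $\Theta_i\Vdash t:d_i$ with $\Theta=\sum_i\Theta_i$. Variables bound by a rule do not occur in its $\Theta$ or $\Theta'$. An omitted subscript is $\sigma$. The *size* of a derivation is its number of rules.

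| Rule | Premises | Conclusion |
|---|---|---|
| var | | $x{:}[d]\Vdash x:d$ |
| lam | $\Theta+x{:}m\Vdash_{\sigma[x:=u]}t:d$ | $\Theta\Vdash\lambda x{:}A.t:(\lceil u\rceil,m)\multimap d$ |
| app | $\Theta\Vdash t:(\lceil u\sigma\rceil,m)\multimap d$; $\Theta'\Vdash u:m$ | $\Theta+\Theta'\Vdash t\,u:d$ |
| tup | $\Theta\Vdash a_k:d$; $R\in\rho$ | $\Theta\Vdash c^R_1(\bar p;\bar a):k\cdot_\rho d$ |
| proj | $\Theta\Vdash t:k\cdot_\rho d$ | $\Theta\Vdash\pi^\rho_kt:d$ |
| type | | $\emptyset\Vdash C:\mathrm{key}(C\sigma)$ |
| con | $c=c^I_k(\bar p;\bar a)$ a constructor term; all $\Theta_j\Vdash a_j:m_j$ | $\sum_j\Theta_j\Vdash c:(\mathrm{key}(c\sigma);\bar m)$ |
| match | $\Theta\Vdash t:(\mathrm{key}(c^J_k(\bar q;\bar v));\bar m)$; $\Theta'+\bar x{:}\bar m\Vdash_{\sigma[\bar x:=\bar v]}b_k:d$ | $\Theta+\Theta'\Vdash M:d$ |
| match-ne | $F$ a match frame; $\Theta\Vdash t:\nu$; $d\in N(\nu\cdot\mathrm{key}(F\sigma))$ | $\Theta\Vdash F[t]:d$ |
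| fix | $\Theta+f{:}m\Vdash_{\sigma[f:=\varphi\sigma]}t:(\alpha_1,m_1)\multimap\cdots\multimap(\alpha_r,m_r)\multimap d$; $\Theta'\Vdash\varphi:m$; $c$ any constructor term | $\Theta+\Theta'\Vdash\varphi:(\alpha_1,m_1)\multimap\cdots\multimap(\alpha_r,m_r+[\mathrm{tok}(c)])\multimap d$ |
| fix-ne | $d\in N(\nu\cdot\mathrm{key}((\varphi\sigma)\,v_1\cdots v_{r-1}\Box))$ | $\emptyset\Vdash\varphi:(\lceil v_1\rceil,\emptyset)\multimap\cdots\multimap(\lceil v_{r-1}\rceil,\emptyset)\multimap(\alpha,[\nu])\multimap d$ |

*Figure 3. The model. The match $M$ is as in Section 3.2.*

This is a system of non-idempotent intersection types. The class $\lceil u\sigma\rceil$ in (app) plays the role of the untouched copy of $u$ in Proposition 1.

An induction on derivations gives *locality*. If $\Theta\Vdash_\sigma t:d$, then $\Theta$ mentions only free variables of $t$. Moreover $\Theta\Vdash_{\sigma'}t:d$ has a derivation of the same size whenever $x\sigma\equiv x\sigma'$ for all $x\in\mathrm{FV}(t)$.

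**Lemma 2 (Substitution).** *Let $x\notin\mathrm{FV}(u)$ and $\sigma'=\sigma[x:=u\sigma]$. Then $\Theta\Vdash_\sigma t[u/x]:d$ if and only if there are $m$ and a splitting $\Theta=\Theta_1+\Theta_2$, with $x$ not in $\Theta_1$, such that*

$$\Theta_1+x{:}m\Vdash_{\sigma'}t:d\qquad\text{and}\qquad\Theta_2\Vdash_\sigma u:m .$$

*From right to left, the size obtained is at most the sum of the given sizes.*

*Proof.* We use induction on the derivation for $t[u/x]$ in one direction, and on the derivation for $t$ in the other. If $t=x$, then $m=[d]$ and $\Theta_1=\emptyset$. If $t$ is another variable, then $m=\emptyset$.

Otherwise $t$ and $t[u/x]$ have the same outermost constructor, so the same rules apply to both. The classes and keys in these rules agree, because $v[u/x]\sigma=v\sigma'$ for all $v$. From left to right, apply the induction hypothesis to each premise and add the resulting multisets. From right to left, distribute the derivations for $u$ among the premises according to their shares of $x{:}m$. Each is used exactly once, which gives the bound.

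Bound variables are chosen outside $\mathrm{FV}(u)\cup\{x\}$, so by locality, updating $\sigma$ on them does not affect the judgements for $u$. In (fix), the premises about $\varphi$ itself are smaller derivations, so the induction hypothesis covers them too. ∎

**Proposition 3 (Invariance).** *If $t\equiv t'$, then $\Theta\Vdash_\sigma t:d$ if and only if $\Theta\Vdash_\sigma t':d$.*

*Proof.* Say that $t\simeq t'$ if $t\equiv t'$ and the equivalence holds for all $\Theta,\sigma,d$. A rule depends on an immediate subterm only through its judgements and the classes of its instances. Hence $\simeq$ is a congruence; for fixpoints, an induction on the derivation handles the premises about $\varphi$. It remains to check the axioms.

*Rule (β).* A derivation for the redex ends with (app) over (lam). By injectivity of $\multimap$ and locality, the remaining premises are exactly the right-hand side of Lemma 2.

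*Rule (π).* A derivation ends with (proj) over (tup). By injectivity of $\cdot_\rho$, its premise is $\Theta\Vdash a_k:d$. The converse is immediate.

*Rule (ι).* Only (con) applies to the scrutinee $c^I_k(\bar q;\bar a)$, so (match-ne) is excluded. In (match), equality of keys forces the $k$-th branch and $\bar v\equiv\bar a\sigma$. Conversely, these choices give equal keys, as $I\approx J$. We conclude by locality and Lemma 2, used once for each variable of $\bar x$.

*Rule (φ).* A derivation for $\varphi\,a_1\cdots a_r$ ends with $r$ uses of (app) over (fix) or (fix-ne). By injectivity of $\multimap$, the classes and multisets of these uses are those displayed in the rule for $\varphi$. Rule (fix-ne) would assign $\nu$ to the constructor term $a_r$, which is impossible. So the rule is (fix), and one of the derivations for $a_r$ concludes $\mathrm{tok}(c)$. That derivation has an empty context, and we discard it. By Lemma 2, the premises of (fix) amount to a derivation of

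$$t[\varphi/f]:(\alpha_1,m_1)\multimap\cdots\multimap(\alpha_r,m_r)\multimap d .$$

Applying (app) $r$ times gives the judgement for the reduct. All these steps can be reversed, taking $c=a_r\sigma$.

*η for functions.* By surjectivity, any $e\in D$ can be written $(\lceil u\rceil,m)\multimap d$. By injectivity and locality, $\Theta\Vdash\lambda x{:}A.t\,x:e$ holds exactly when $\Theta+x{:}m\Vdash_{\sigma[x:=u]}t\,x:d$, with $x$ fresh. This means that $\Theta_1\Vdash_\sigma t:(\lceil u\rceil,m')\multimap d$ for some $\Theta_1,m'$ such that $\Theta_1+x{:}m'=\Theta+x{:}m$. Since $x$ occurs in neither $\Theta$ nor $\Theta_1$, we have $m'=m$ and $\Theta_1=\Theta$. The condition is thus $\Theta\Vdash t:e$.

*η for records.* Write $e=k\cdot_\rho d$, which is possible in exactly one way. The tuple of projections of $t$ is assigned $e$ exactly when $\pi_k^\rho t$ is assigned $d$, that is, exactly when $t$ is assigned $e$.

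*Universe equations.* They change neither keys nor families, and the rules depend on sorts and symbols only through these. ∎

### 4.3 Inversion

**Lemma 4.** *If $\Theta\Vdash_\sigma t:d$, then the weak-head reduction of $t$ terminates.*

*Proof.* We show, by induction on $t\to t'$, that every derivation for $t$ yields a strictly smaller one of the same judgement for $t'$. For $\mapsto$, each construction in the previous proof removes at least one rule, and Lemma 2 does not increase the total size.

For application, projection and match frames, the last rule has exactly one premise about the term in the hole, and we shrink it. For the frame $\varphi\,a_1\cdots a_{r-1}\Box$, both (fix) and (fix-ne) force the multiset assigned to the last argument to be non-empty. We shrink each of the corresponding derivations. The class recorded by (app) is unchanged, since reduction is contained in conversion. ∎

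Let $O(t)$ be the set of $d$ such that $\Theta\Vdash_{\rm id}t:d$ for some $\Theta$ whose pairs $x{:}e$ all satisfy $e\in N(x)$. By Proposition 3, $O(t)$ depends only on $\lceil t\rceil$.

**Lemma 5.** *If $n$ is neutral, then $O(n)\cap G=N(\mathrm{key}(n))$.*

*Proof.* By induction on $n$. For a variable, $O(x)=N(x)$. Now consider $F[n]$, and let $\nu=\mathrm{key}(n)$. By the induction hypothesis, $\nu$ is the one and only token in $O(n)$.

Let $F=\Box\,u$ and $d\in G$. If $d\in O(n\,u)$, then $(\lceil u\rceil,m)\multimap d\in O(n)$ for some $m$. As $d\in G$, this element is $\mathrm{arr}(\lceil u\rceil,m,d)$. It lies in $G$, hence in $N(\nu)$, and so $d\in N(\nu\cdot\mathrm{key}(F))$. The converse is (app) with $m=\emptyset$. Projections are treated in the same way, with $\mathrm{fld}$.

If $F$ is a match frame, (match) does not apply, since $O(n)$ contains no constructor token. Rule (match-ne) yields exactly $N(\nu\cdot\mathrm{key}(F))$.

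If $F=\varphi\,a_1\cdots a_{r-1}\Box$, a derivation consists of $r$ uses of (app) over (fix) or (fix-ne). The former would require a constructor token in $O(n)$. In the latter, the neutral key must be $\nu$, and $v_i\equiv a_i$. It therefore yields exactly $N(\nu\cdot\mathrm{key}(F))$. ∎

**Theorem 6 (Inversion of conversion).** *Let $w$ be rigid or neutral, and let $t$ be any raw term with $t\equiv w$. Then the weak-head reduction of $t$ terminates. If $t$ is itself rigid or neutral, then $\mathrm{key}(t)=\mathrm{key}(w)$.*

*Proof.* For any rigid or neutral $v$, the set $O(v)$ contains $\mathrm{tok}(v)$, and all its tokens have the key of $v$. This follows from (type) and (con) if $v$ is rigid, and from Lemma 5 otherwise. Hence $\mathrm{tok}(w)\in O(w)=O(t)$. Lemma 4 gives the first claim, and taking $v=t$ gives the second. ∎

Reduction may stop at a term of another shape: $\lambda x{:}A.\,s\,x$ is irreducible and convertible to the sort $s$. Typing will exclude this.

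## 5 Properties

### 5.1 From inversion to constrained inference

**Lemma 7 (Basic properties).** *Undirected typing implies well-formedness of the context. It admits weakening, substitution, and narrowing, that is, replacing a type of the context by a well-formed subtype. Moreover:*

1. *(Generation) If $\Gamma\vdash t:T$, then $\Gamma\vdash t:T_0$ for some $T_0\preceq T$, by a derivation that does not end with Cumul.*
2. *(Validity) If $\Gamma\vdash t:T$, then $T$ is well-formed.*
3. *(Transfer) Let $I\sqsubseteq J$, $\bar q\equiv\bar p$ and $\Gamma\vdash\bar p:\Psi_J$. Then $\Gamma\vdash\bar a:\Upsilon_I[\bar q]$ implies $\Gamma\vdash\bar a:\Upsilon_J[\bar p]$, and likewise for $\Xi_{I,k}$ and $\Xi_{J,k}$.*

*Proof.* The structural properties follow by the usual inductions, since $\preceq$ and the guard ignore the context and are stable under substitution. Generation follows from transitivity of $\preceq$.

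Validity is an induction on the derivation. For App, Proj and Match, apply generation to the well-formed type of $t$. This gives respectively $\Gamma,x{:}A\vdash B:s$, $\Gamma\vdash\bar p:\Psi_R$ and $\Gamma\vdash\bar a:\Upsilon_J[\bar p]$. We conclude by substitution, using for Proj also (S1) and the typing of the earlier projections. For Cons, use (S1), substitution and Ind. The other cases are immediate.

For transfer, proceed from left to right. The new type of $a_j$ is well-formed by (S1) and substitution of the earlier entries. It lies above the old type by (S2), so Cumul applies. ∎

For canonical types, define $\preceq_1$ by three clauses:

- $s\preceq_1s'$ if $s\le s'$;
- $\Pi x{:}A.B\preceq_1\Pi x{:}A'.B'$ if $A\equiv A'$ and $B\preceq B'$;
- $I(\bar a)\preceq_1J(\bar a')$ if $I\sqsubseteq J$ and $\bar a\equiv\bar a'$.

This relation is transitive, is contained in $\preceq$, and relates only types of the same kind.

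**Lemma 8 (Inversion of cumulativity).** *If $T\preceq U$, then either $T\equiv U$, or $T\equiv C\preceq_1C'\equiv U$ for some $C,C'$. On canonical types, $\preceq$ and $\preceq_1$ coincide.*

*Proof.* By Theorem 6, convertible canonical types are related by $\preceq_1$. The first claim follows by induction on $T\preceq U$. The only case that is not immediate is transitivity, with a chain $C_1\preceq_1C_2\equiv C_3\preceq_1C_4$. There $C_2\preceq_1C_3$, so $C_1\preceq_1C_4$. The second claim follows from the first by the same argument. ∎

A *function* is an abstraction or a *partial fixpoint* $\varphi\,a_1\cdots a_j$ with $j<r$. A *value* is a rigid term, a neutral term, a tuple or a function.

**Proposition 9 (Safety).** *Assume $\Gamma\vdash v:U$.*

1. *(Subject reduction) If $v\to v'$, then $\Gamma\vdash v':U$.*
2. *(Classification) If $v$ is a value that is not neutral, then $C_v\preceq U$ for some canonical type $C_v$. This type is a sort if $v$ is a canonical type, a product if $v$ is a function, and of the form $I(\cdots)$ if $v=c^I_k(\cdots)$.*
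3. *(Progress) If $v$ is irreducible, then it is a value.*

*Proof.* (1) We use induction on $v\to v'$. By validity and Cumul, it suffices to give $v'$ a type below the type that generation provides for $v$.

For (β), generation gives $\Gamma,x{:}A\vdash t:B$, $\Gamma\vdash u:A'$ and $\Pi x{:}A.B\preceq\Pi x{:}A'.B'$. By Lemma 8, $A\equiv A'$ and $B\preceq B'$. So $u$ has type $A$, and $t[u/x]$ has type $B[u/x]\preceq B'[u/x]$.

For (ι), the scrutinee $c^I_k(\bar q;\bar a)$ has a type $J(\bar p,\bar e)$. Generation and Lemma 8 give

$$\Gamma\vdash\bar a:\Xi_{I,k}[\bar q],\qquad I\sqsubseteq J,\qquad\bar q\equiv\bar p,\qquad\bar u_{I,k}[\bar q,\bar a]\equiv\bar e .$$

By transfer, $\Gamma\vdash\bar a:\Xi_{J,k}[\bar p]$. So $b_k[\bar a/\bar x]$ has type $P[\bar u_{J,k}[\bar p,\bar a],c^J_k(\bar p;\bar a)]$. By (S2) and the universe equation for constructors, this type is convertible to $P[\bar e,c^I_k(\bar q;\bar a)]$.

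For (π), the tuple $w=c^I_1(\bar q;\bar a)$ has a type $R(\bar p)$, and again $I\sqsubseteq R$ and $\bar q\equiv\bar p$. Since $a_j\equiv\pi_jw$, the type of $a_k$ given by generation is below $\Phi_{R,k}[\bar p,w]$, by (S2).

For (φ), substitution gives $\Gamma\vdash t[\varphi/f]:T$. Hence $t[\varphi/f]$ has every type of $\varphi$, and the $r$ applications can be typed as before.

For a step inside a frame, use the induction hypothesis on the premise about the hole, and apply the same rule again. The resulting type changes only by a conversion.

(2) This is generation, except for partial fixpoints. Write $T$ as in (S3). For $j<r$, let $T_j$ be the product obtained by instantiating its first $j$ binders with $a_1,\dots,a_j$. By induction on $j$, using generation and Lemma 8, every type of $\varphi\,a_1\cdots a_j$ lies above $T_j$.

(3) By induction on $v$. Only applications, projections and matches need an argument. The function, record or scrutinee in such a term is irreducible and typable, hence a value. If it is neutral, so is $v$. Otherwise (2) and Lemma 8 show that it is respectively a function, a tuple of the right family, or a constructor term of the right family.

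Since $v$ is not a redex, the only remaining case is $v=\varphi\,a_1\cdots a_j$ with $j\le r$. If $j<r$, this is a value. If $j=r$, then $a_r$ is irreducible and typable, hence a value. By the proof of (2), it has a type convertible to the domain of $T_{r-1}$, which is a data type. So $a_r$ is neutral or a constructor term, and the latter would make $v$ a redex. ∎

The next statement is the one for which [15] relies on confluence.

**Proposition 10 (Exposure).** *If $T$ is well-formed in $\Gamma$ and $T\preceq C$, then $T\to^*C'$ for some well-formed $C'\preceq_1C$.*

*Proof.* By Lemma 8, $T$ is convertible to a canonical type. By Theorem 6, it reduces to an irreducible $T'$. By Proposition 9, $T'$ is a value and has a sort, so by classification it is neutral or a canonical type. Theorem 6 excludes the first possibility. Finally $T'\equiv T\preceq C$, so $T'\preceq_1C$ by Lemma 8. ∎

### 5.2 Correctness

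**Theorem 11 (Correctness with η).** *Assume (S1)–(S3) and $\vdash\Gamma$. If $\Gamma\vdash t\triangleright T$ or $\Gamma\vdash t\triangleright_hT$, then $\Gamma\vdash t:T$. If $\Gamma\vdash t\triangleleft T$ and $T$ is well-formed, then $\Gamma\vdash t:T$.*

*Proof.* By mutual induction, reading premises from left to right. Check becomes Cumul. So does Inf, whose output is well-formed by validity and subject reduction.

Every other rule becomes its undirected namesake, once we know that the inputs of its premises are well-formed. In Prod, Abs and Fix, this follows from the first premise. In App, it follows from validity and generation. In Ind and Cons, it follows from (S1) and substitution of the entries already checked. Sort, Var and Proj are immediate.

In Match, the first two premises give $\Gamma\vdash t:I(\bar q,\bar e)$ and $\Gamma\vdash\bar p:\Psi_J$. Validity and generation give $\Gamma\vdash\bar e:\Upsilon_I[\bar q]$. By Lemma 8, the third premise gives $I\sqsubseteq J$ and $\bar q\equiv\bar p$. By transfer, $J(\bar p,\bar e)$ is well-formed, so it is a type of $t$. The contexts $\Gamma,\Delta_P$ and $\Gamma,\Delta_k$ are well-formed by (S1) and substitution. Hence $P$ has sort $s$, and each $P_k$ is well-formed by (S1), Cons and substitution. The induction hypothesis now applies to the branches, and undirected Match concludes. ∎

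### 5.3 Completeness

Exposure fails for ill-formed types. The proof of completeness therefore uses correctness, to know that inferred types are well-formed.

**Theorem 12 (Completeness with η).** *Assume (S1)–(S3). If $\Gamma\vdash t:T$, then $\Gamma\vdash t\triangleright T'$ for some $T'\preceq T$.*

*Proof.* By induction on the undirected derivation. For a premise $\Delta\vdash v:U$, the induction hypothesis gives $\Delta\vdash v\triangleright U'$ with $U'\preceq U$. This has two consequences.

- (a) $\Delta\vdash v\triangleleft U''$ whenever $U\preceq U''$.
- (b) If $U$ is canonical of kind $h$, then $\Delta\vdash v\triangleright_hC$ for some $C\preceq_1U$. Indeed, $U'$ is well-formed by Theorem 11 and validity, so Proposition 10 applies.

Sort and Var are immediate, and Cumul follows from transitivity. For Ind and Cons, (a) provides all the premises. For Fix, we use (b) and then (a). In these last three cases the inferred type is the undirected one.

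For Prod, (b) gives sorts $s_0\le s$ and $s_0'\le s'$ for the domain and codomain, and $s_0\sqcup s_0'\le s\sqcup s'$.

For Abs, (b) gives a sort for $A$, and the body infers some $B'\preceq B$. The abstraction infers $\Pi x{:}A.B'\preceq\Pi x{:}A.B$.

For App, (b) gives $\Gamma\vdash t\triangleright_\Pi\Pi x{:}A'.B'$ with $A'\equiv A$ and $B'\preceq B$. By (a), $\Gamma\vdash u\triangleleft A'$. The application infers $B'[u/x]\preceq B[u/x]$.

For Proj, (b) gives $\Gamma\vdash t\triangleright_\rho I(\bar q)$ with $I\sqsubseteq R$ and $\bar q\equiv\bar p$. The projection infers $\Phi_{I,k}[\bar q,t]$, which is below $\Phi_{R,k}[\bar p,t]$ by (S2).

For Match, (b) gives $\Gamma\vdash t\triangleright_hI(\bar q,\bar e)$ with $I\sqsubseteq J$, $\bar q\equiv\bar p$ and $\bar e\equiv\bar a$. In particular $I(\bar q,\bar e)\preceq J(\bar p,\bar e)$. The telescopes $\Delta_P,\Delta_k$ and the types $P_k$ depend only on the term, so they are the same in both systems. Thus (a) handles the parameters and the branches. By (b), $P$ has an inferred sort $s_0\le s$, which lies in $\mathrm{El}_J$ by downward closure. The match infers $P[\bar e,t]\equiv P[\bar a,t]$. ∎

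Sections 4 and 5 validate the η-laws but never rely on them. Their proofs are unchanged if one or both laws are removed from conversion. Removing both gives the completeness theorem of [15] for the present calculus.

### 5.4 Principal types and strengthening

**Corollary 13.** *Assume (S1)–(S3).*

1. *A term typable in $\Gamma$ infers exactly one type, which is a least type of that term for $\preceq$.*
2. *If $\Gamma,x{:}A,\Gamma'\vdash t:T$ and $x$ is not free in $\Gamma'$, $t$ or $T$, then $\Gamma,\Gamma'\vdash t:T$.*

*Proof.* (1) The rules of Figure 2 are syntax-directed, $\to$ is deterministic, and canonical types are irreducible. So the inferred type is unique. It is a type of the term by Theorem 11, and it is below every other by Theorem 12.

(2) Consider a bidirectional derivation in which $x$ is free neither in the subject nor in the types of the context. By induction, $x$ is not free in the output, and its declaration can be deleted. This uses that reduction creates no free variable and that $\preceq$ ignores the context.

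By Theorem 12 and its consequences (a) and (b), we have such derivations giving sorts to the entries of $\Gamma'$ and to $T$, and checking $t$ against $T$. Delete $x$ from each, and apply Theorem 11 to them in this order. ∎

## 6 Beyond Typing: Checking Conversion

So far $\preceq$ has been a black box. As it allows detours through ill-typed terms, one may fear that it relates more types than an implementation could recognise. The neutral case of Theorem 6 lets us rule this out.

**The procedure.** We follow Coquand's term-directed approach [2, 7]. To compare two terms in mode $\equiv$ or $\preceq$, reduce them to irreducible terms $w,w'$ and proceed as follows.

1. If both are rigid, check that their heads agree. If both are neutral, check that their variables and their sequences of frame heads agree. Then compare corresponding components in mode $\equiv$. As an exception, two canonical types in mode $\preceq$ are compared according to the definition of $\preceq_1$.
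2. If one is a function and the other is a function or neutral, compare $w\,x$ and $w'\,x$ in mode $\equiv$, for a fresh $x$.
3. If one is a tuple of family $\rho$ and the other is such a tuple or neutral, compare $\pi^\rho_kw$ and $\pi^\rho_kw'$ in mode $\equiv$, for every $k$.
4. Otherwise, reject.

Domains of abstractions and parameters of tuples are not compared, since the η-laws make them irrelevant to conversion.

**Normalisation.** The *parts* of a value are the components of a rigid term, the components of the frames of a neutral term, the body of an abstraction, the fields of a tuple, or $T,t,a_1,\dots,a_j$ for a partial fixpoint. Inductively, a term is *deeply normalising* if it reduces to a value whose parts are deeply normalising. By Proposition 9, this holds for every typable term that is strongly normalising for the closure of $\mapsto$ under all contexts.

**Uniformity.** Condition (S2) does not relate $\Psi_I$ to $\Psi_J$, so the parameters compared in $I(\bar p)\preceq J(\bar q)$ need not have a common type. We use one more assumption, satisfied when each family comes from a single universe-polymorphic declaration.

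- **(S4)** If $I\approx J$, their telescopes and index lists coincide once all sorts are identified and each symbol is replaced by its family.

The *collapsed system* has the same terms, declarations and reduction, but all sorts are related by $\le$, the preorder $\sqsubseteq$ is replaced by $\approx$, and all eliminations are allowed. Every original derivation is a collapsed one. Thus (S1) and (S3) persist, while (S2) follows from (S4).

Since we never assumed normalisation, all our results apply to the collapsed system. Its cumulativity coincides with its conversion. By Corollary 13, any two types of a term are therefore convertible there. Call two terms *compatible* if they have a common type in some context of the collapsed system.

**Lemma 14.** *Assume (S1)–(S4), and work in the collapsed system. Let $w,w'$ be rigid or neutral terms with the same key, typable in the same context. Then their corresponding parts are compatible.*

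*Proof.* By narrowing and Cumul, it suffices to type the parts with convertible types in convertible contexts. We use generation throughout. Convertible lists typed against convertible telescopes have entrywise convertible types. With (S4), this settles inductive types and constructor terms. For products, all parts have sorts, and all sorts are convertible.

For neutral terms, we prove by induction that in addition $w$ and $w'$ have convertible types. This is clear for a variable.

For $n\,u$ and $n'\,u'$, the product types of $n$ and $n'$ are convertible. By Theorem 6, so are their domains, which are types of $u$ and $u'$. So are their codomains instantiated with $u\equiv u'$.

For projections, the two record types have convertible parameters, and (S4) gives convertible field types.

For matches, the parameters are lists as above. By (S4) and equality of keys, the two telescopes $\Delta_P$ are convertible, as are the $\Delta_k$ and the $P_k$. This handles the predicates and branches. The types of the scrutinees are convertible, hence so are their indices, hence so are the result types.

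For fixpoint frames, the annotations $T\equiv T'$ have sorts. They are types of the two bodies, in convertible contexts, and of the two fixpoints. We then repeat $r$ times the argument for applications, which used only that the applied terms have convertible types and that their arguments are convertible. ∎

**Theorem 15.** *Assume (S1)–(S4).*

1. *If the procedure accepts, the tested relation holds.*
2. *It does not reject convertible terms that have a common type in some context. In mode $\preceq$, it does not reject types $T\preceq U$ that are well-formed in a common context.*
3. *It terminates on deeply normalising inputs.*

*Proof.* (1) By induction on the run. Case 1 uses congruence, the universe equations and the inclusion of $\preceq_1$ in $\preceq$. Case 2 uses $w\equiv\lambda x{:}A.w\,x\equiv\lambda x{:}A.w'\,x\equiv w'$, for any $A$. Case 3 uses the η-law for records in the same way.

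(2) We maintain the following invariant. The tested relation holds in the original system. In mode $\equiv$ the inputs are compatible, and in mode $\preceq$ they are well-formed in a common collapsed context. Reduction preserves the invariant, and by progress $w$ and $w'$ are values. We show that the current call does not itself reject, and that its recursive calls satisfy the invariant.

In mode $\preceq$, each value is canonical or neutral, by classification. If both are canonical, then $w\preceq_1w'$ by Lemma 8. If one is neutral, it is not convertible to a canonical type. Lemma 8 then gives $w\equiv w'$, and by Theorem 6 both are neutral with the same key. In either case the head test succeeds, the relations tested recursively hold, and $w,w'$ have the same collapsed key. Lemma 14 gives compatibility of the parts. Codomains of products are well-formed in a common collapsed context by narrowing.

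In mode $\equiv$, if each of $w,w'$ is rigid or neutral, we conclude likewise by Theorem 6 and Lemma 14.

If one is a function, classification and exposure in the collapsed system give both terms a common product type. The other is thus a function or neutral, and case 2 applies. The terms $w\,x$ and $w'\,x$ are convertible and compatible.

If one is a tuple, both similarly have a collapsed type $R(\bar p)$, and case 3 applies. Their projections are convertible, and have the convertible types $\Phi_{R,k}[\bar p,w]$ and $\Phi_{R,k}[\bar p,w']$.

(3) Define the weight of a deeply normalising term as the sum of the weights of the parts of its value, plus

- $1$ if that value is rigid or neutral;
- $2$ if it is an abstraction or a tuple;
- $1+3(r-j)$ if it is a partial fixpoint $\varphi\,a_1\cdots a_j$.

Recursive calls have deeply normalising inputs, and we claim that the sum of their two weights decreases. This is clear in case 1. Application to a fresh variable lowers the weight of a function by at least $2$, and raises that of a neutral term by $1$. Projection lowers the weight of a tuple, and preserves that of a neutral term. ∎

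Call the calculus *effective* if $\le$, $\sqsubseteq$, $\approx$, the guard and membership in $\mathrm{El}_I$ are decidable, and if the operations on sorts and the declaration of each symbol are computable.

**Corollary 16.** *For an effective calculus satisfying (S1)–(S4), Figure 2 and the above procedure form a type checker that never answers wrongly. If all typable terms are deeply normalising, it decides $\Gamma\vdash t:T$.*

*Proof.* Infer sorts for the entries of $\Gamma$ and for $T$, then check $t$ against $T$, by recursion on the subject. As in Theorem 11, the types that are reduced or compared are well-formed. The one possible exception is $J(\bar p,\bar e)$ in Match. That type is well-formed whenever the tested relation holds, and its parts are typable in any case. The claims follow from Theorems 11, 12 and 15. ∎

## 7 Related Work

### 7.1 Completeness

The bidirectional rules, the shape of the inductions in Theorems 11 and 12, and the derivation of principal types come from [15]. That article credits its discipline on inputs and outputs to McBride [19]. Deriving strengthening from bidirectional typing is also part of the MetaCoq development [20]. Neither work has η.

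Adjedj et al. [1] verify a bidirectional checker for Martin-Löf type theory with η. Liu and Weirich [18] decide conversion with cumulative universes and η for functions and pairs. Jiang and Hu [13] obtain a complete checker with contravariant universe subtyping. All three rely on normalisation, and none treats cumulative inductive families.

Lennon-Bertrand [17] showed that injectivity properties suffice to exclude wrong answers of a conversion checker, normalisation being needed only for termination. Theorem 15 follows this division.

### 7.2 Inversion without normalisation

Geuvers [12] proved injectivity of products for untyped βη-conversion in pure type systems, by erasing annotations. This argument stops at surjective pairing [14]. Støvring [21] proved that untyped βη with surjective pairing is conservative over βη, using a larger confluent theory. Inverting an equation there relates the components only in the larger theory, whereas Theorem 6 returns equations of the theory we started from.

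Obtaining inversion from an adequacy theorem is the idea of Coquand and Huber [8] and of Carneiro et al. [6]. Felicissimo et al. [10] derive completeness of weak-head reduction, including for neutral terms, from injectivity and disjointness of type formers. The last two are the closest precedents for Section 4. They use typed conversion, which lets them handle η for the unit type and, in [6], proof irrelevance. We do not cover those features. Conversely, we treat raw conversion, cumulativity and arbitrary inductive families. We do not claim that raw and typed conversion coincide.

### 7.3 Relational models

Bounding head reduction by the size of a non-idempotent derivation goes back to Gardner [11] and de Carvalho [9]. Extensional relational models were studied by Bucciarelli, Ehrhard and Manzonetto [5]. Our treatment of free variables resembles reflection in normalisation by evaluation [3], and pairing syntax with semantics is familiar from gluing and parametricity [4]. What we add is to store conversion classes in the points of such a model, and to choose bijections that are free on $G$. One model then validates all the η-laws and determines keys exactly.

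## 8 Conclusion

Bidirectional typing remains correct and complete for the core of PCUIC when its untyped conversion is extended with η for functions and for non-empty records. The typing rules keep their shape, constrained inference needs no η-step, and the proof uses neither confluence nor normalisation.

Three questions are left open. The first is to extend the argument to definitions, mutual fixpoints and coinductive types, and to mechanise it in MetaRocq. Our choice of bijections is classical, and a constructive substitute would be desirable there. The second is to add definitional proof irrelevance. The third is to compare raw and typed conversion for normalising signatures, where cumulative inductive types force one to compare terms that have no common type.
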